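# SUPERLINEAR CONVERGENCE OF ADAMS–BASHFORTH METHODS FOR NONLINEAR EQUATIONS BY STEP LENGTH CONTROL ALONE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A zero of $f$ can be found by integrating $\dot x=-J(x)^{-1}f(x)$. Abbott and Brent held that Adams methods cannot then converge superlinearly, and designed other formulae for the final steps. We show that every Adams–Bashforth method with $r\ge2$ steps does converge superlinearly, near a zero where $J$ is nonsingular and Lipschitz continuous, for a suitable step sequence independent of $f$. If the step ratios lie in $[1/\omega,\omega]$, $\omega>1$, and the steps may exceed the limit $h_c$ of relative stability, the best linearized reduction of the error in $L$ steps is $\omega^{-L^2/(8(r-1))+O(L)}$. For nonlinear $f$ the rate $\exp(-cn^2)$ is attained, and is optimal apart from $c$. For step ratios tending to one, $h_c$ is the exact threshold for superlinear convergence. With unrestricted steps and $f\in C^{r+1}$, the method matches the R-order that any explicit constant step linear multistep method of the same order can guarantee, and for $r=3$ it exceeds it.

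## 1. Introduction

Let $f:D\subset R^d\to R^d$ have a zero $x^*$ at which the Jacobian $J$ is nonsingular. When no good estimate of $x^*$ is available, one may follow a trajectory of

$$\dot x=q(x),\qquad q(x)=-J(x)^{-1}f(x). \tag{1.1}$$

The trajectory approaches $x^*$ like $e^{-t}$. Abbott and Brent [1] asked which integration methods can be made to finish faster by the choice of step length. They found Runge–Kutta methods which can, and constructed special $k$-step formulae with R-order at least $2^{1/k}$ at one particular step length. These formulae behave badly when the step is varied, whereas the Adams–Bashforth formulae behave well [3]. In [1, §4.3] the Adams method is said to be incapable of superlinear convergence, and so the algorithm proposed there changes formula near $x^*$.

That assertion is correct for constant steps. We show that it fails for variable steps, and we find how much can be gained. Fix the number of steps $r\ge2$. For $\omega>1$ and $H>0$ let $\mathscr S(\omega,H)$ be the class of step sequences with

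$$0<h_n\le H,\qquad \omega^{-1}\le h_{n+1}/h_n\le\omega, \tag{1.2}$$

and put

$$\mu=\frac{\log\omega}{r-1}.$$

There is a critical step $h_c$, equal to $2/3$ for $r=2$ and $33/92$ for $r=3$, which lies inside the interval of absolute stability. For $H>h_c$ the best linearized reduction of the error in $L$ steps is

$$\exp\left(-\mu L^2/8+O(L)\right).$$

Moreover, a single sequence in $\mathscr S(\omega,H)$ gives local convergence with errors $O(\exp(-\mu n^2/136))$ for every $f$ with Lipschitz continuous Jacobian. For $H<h_c$ and $\omega$ close to 1, no sequence gives more than linear convergence from all nearby starting values.

Adams formulae have been used for finding zeros in a different way by Grau-Sánchez, Noguera and Díaz-Barrero [4] and by van Lith, ten Thije Boonkkamp and IJzerman [7]. They obtain orders above two for a scalar equation by integrating the equation of the inverse function, with computed values of $f$ as nodes. Here the equation is (1.1), the dimension is arbitrary, and the nodes are fixed in advance. Nozawa, Sato and Matsuo [8] show that absolute stability of the two-step Adams method persists when the steps converge to a stable limit. Our sequences have no limit.

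It is known that varying the step can accelerate an iteration (Young [11]) or destabilize an integrator (Skeel [10]). Our construction turns the slowly decaying mode into rapidly decaying ones at a place where it has ceased to dominate. This idea comes from the theory of Lyapunov exponents, in the work of Millionshchikov, Mañé, and Bochi and Viana [2]. We know of no earlier use of it, or of bounds like those above, for step length control.

Section 2 describes the method and locates $h_c$. Section 3 gives the lower bounds, and Section 4 the constructions and the threshold. In Section 5 we drop (1.2) and compare the resulting R-orders with those of [1]. Arithmetic is assumed exact, and the terms *superlinear* and *R-order* are used as in [1] and [9].

## 2. The Adams–Bashforth method

### 2.1. Variable steps

Throughout, $J$ is Lipschitz continuous near $x^*$ and $J(x^*)$ is nonsingular. Our methods commute with translation and scaling of $x$. We may therefore take $x^*=0$ and assume that the Newton map $N(x)=x+q(x)$ satisfies

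$$\|N(x)\|\le\|x\|^2\qquad\text{for }\|x\|\le1. \tag{2.1}$$

Let $h_n=t_{n+1}-t_n$, and let $P_n$ be the polynomial of degree less than $r$ with $P_n(t_{n-j})=q(x_{n-j})$ for $0\le j<r$. Given $x_{1-r},\dots,x_0$, the method is

$$x_{n+1}=x_n+\int_{t_n}^{t_{n+1}}P_n(t)\,dt=x_n+h_n\sum_{j=0}^{r-1}\beta_{nj}\,q(x_{n-j}). \tag{2.2}$$

The $\beta_{nj}$ are the means over $[t_n,t_{n+1}]$ of the Lagrange basis polynomials. They are rational functions of the ratios of $h_n,\dots,h_{n-r+1}$, and

$$\beta_{n0}>1,\qquad(-1)^j\beta_{nj}>0. \tag{2.3}$$

If the step ratios lie in $[1/\omega,\omega]$, compactness shows that the $|\beta_{nj}|$ lie between two positive constants. We also have

$$P_{n+1}(t)=P_n(t)+\bigl(q(x_{n+1})-P_n(t_{n+1})\bigr)\prod_{i=n-r+2}^{n}\frac{t-t_i}{t_{n+1}-t_i}. \tag{2.4}$$

Put $z_n=(x_n,\dots,x_{n-r+1})$ and $\|z_n\|=\max_j\|x_{n-j}\|$. For the scalar function $f(x)=x$, (2.2) becomes $z_{n+1}=A_nz_n$. The companion matrix $A_n$ is nonsingular by (2.3). We write

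$$M(b,a)=A_{b-1}\cdots A_a,$$

and $A(h)$ for the matrix belonging to a constant step $h$. With $\mathbf 1=(1,\dots,1)^T$ and $e_1=(1,0,\dots,0)^T$,

$$\|A(0)\|=1,\quad A(0)\mathbf 1=\mathbf 1,\quad e_1^TA(0)=e_1^T,\quad A(0)^{r-1}=\mathbf 1e_1^T. \tag{2.5}$$

For bounded step ratios, $A_n=A(0)+O(h_n)$.

For any $f$, the derivative at 0 of the map $z_0\mapsto z_L$ is $M(L,0)\otimes I$. This motivates the following definition.

DEFINITION 2.1. The *best $L$-step factor* $\kappa_L(\omega,H)$ is the infimum of $\|M(L,0)\|$ over $\mathscr S(\omega,H)$.

LEMMA 2.1. *There is a $G>1$, depending only on $r,\omega,H$, with the following property. If the steps satisfy* (1.2) *and $\|z_a\|\le G^{-L}$, then $\|z_{a+i}\|\le G^L\|z_a\|$ for $0\le i\le L$, and*

$$\|z_{a+L}\|\le\bigl(\|M(a+L,a)\|+G^L\|z_a\|\bigr)\|z_a\|.$$

PROOF. Let $B\ge1$ bound both $\|A_n\|$ and $h_n\sum_j|\beta_{nj}|$, and put $G=8B^2$. While $\|z_n\|\le1$, the nonlinear term in a step has norm at most $B\|z_n\|^2$. Induction gives $\|z_{a+i}\|\le(2B)^i\|z_a\|\le1$. The nonlinear terms therefore contribute at most $\sum_{i<L}B^{L-i}(2B)^{2i}\|z_a\|^2\le G^L\|z_a\|^2$ to $z_{a+L}$. ∎

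### 2.2. The critical step

LEMMA 2.2. *For each $h>0$, $A(h)$ has exactly one negative eigenvalue $\zeta(h)$, and it is simple. There are numbers $R_c>1$ and $h'>h_c>0$, depending only on $r$, such that:*

(a) *for $0\le h<h_c$, $A(h)$ has a simple eigenvalue $\xi(h)\in(1/R_c,1]$, and all its other eigenvalues have modulus less than $1/R_c$;*

(b) *for $h_c<h<h'$, $|\zeta(h)|<1$ and all the other eigenvalues have modulus less than $|\zeta(h)|$.*

PROOF. For a constant step the linear recurrence is $x_{n+1}=x_n-h\sum_{j<r}\gamma_j\nabla^jx_n$, where

$$\gamma_j=\int_0^1\frac{s(s+1)\cdots(s+j-1)}{j!}\,ds$$

(see [5, §III.1]). The $\gamma_j$ are positive and decreasing, and begin $1,\frac12,\frac5{12},\frac38$. Substituting $x_n=u^{-n}$ and $w=1-u$, we find that $1/u$ is an eigenvalue exactly when

$$\phi(u):=-\frac1w+p(w)=\frac1h,\qquad p(w)=\sum_{k=0}^{r-2}(\gamma_k-\gamma_{k+1})w^k+\gamma_{r-1}w^{r-1}. \tag{2.6}$$

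The coefficients of $p$ are positive, $p(0)=\frac12$, $p(1)=1$ and $p'(1)=\gamma_1+\dots+\gamma_{r-1}$. Hence

$$s^2p'(s)\le\tfrac12\max_{k\ge1}k(4/5)^{k+1}<1\qquad(0<s\le4/5). \tag{2.7}$$

We first consider real roots. For $R\ge0$, $\phi(-R)$ increases from 0 to $\infty$ with positive derivative, which proves the first assertion. Also $\phi<0$ on $(0,1)$, $\phi(1+)=\infty$, and $\phi'<0$ on $(1,9/5]$ by (2.7). For $R>1$,

$$\frac{\phi(R)-\phi(-R)}{2R}=\frac1{R^2-1}-\frac{p(1+R)-p(1-R)}{2R}.$$

The last quotient is a polynomial in $R^2$ with nonnegative coefficients and constant term $p'(1)$. So the right side has a unique zero $R_c>1$, and $R_c^2-1\le1/p'(1)$. In particular $R_c\le\sqrt3<9/5$, and $R_c^2-1\le24/31<4/5$ if $r\ge4$. Define

$$h_c=1/\phi(R_c)=1/\phi(-R_c).$$

For $0<h<h_c$, the only root of (2.6) in $[-R_c,R_c]$ is a simple one in $(1,R_c)$. For $h=h_c$ the only such roots are $\pm R_c$, both simple.

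Next we exclude nonreal roots with $|u|=R\le R_c$ when $h\le h_c$. If $r\le3$, the two real roots already found force all roots to be real. Let $r\ge4$, suppose $u$ is such a root, and put $s=|w|<1+R$. Since $|\operatorname{Im}w^k|\le ks^{k-1}|\operatorname{Im}w|$, the imaginary part of (2.6) gives $s^2p'(s)\ge1$. Thus $s>4/5>R^2-1$. The real part gives $1/h\le\Psi(s)$, where

$$\Psi(t)=\frac{R^2-1}{2t^2}-\frac12+p(t).$$

For $t\ge s$ we have $t^2\Psi'(t)=t^2p'(t)-(R^2-1)/t>0$. Hence

$$1/h<\Psi(1+R)=\phi(-R)\le1/h_c,$$

a contradiction. This proves (a), the case $h=0$ being clear from (2.5).

As $h$ increases through $h_c$, the root $-R_c$ enters the disc $|u|<R_c$ and the root $R_c$ leaves its closure. The remaining roots stay outside by continuity. This proves (b). ∎

Thus $-h_c$ is the end of the interval of relative stability (see [6]). From (2.6) one finds $(R_c^2,h_c)=(3,2/3)$ for $r=2$ and $(23/11,33/92)$ for $r=3$.

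## 3. Lower bounds

The bounds come from running (2.2) backwards. Put $\bar h_n=\min(1,h_n)$.

LEMMA 3.1. *Suppose the step ratios lie in $[1/\omega,\omega]$ and the iterates lie in the ball $\|x\|\le\frac12$. Then, with $c>0$ depending only on $r$ and $\omega$,*

$$\|z_{n+j}\|\ge c\,\bar h_n\|z_n\|\qquad(1\le j\le r-1).$$

PROOF. In this ball $\frac12\|x\|\le\|q(x)\|\le\frac32\|x\|$. For $n\le m<n+j$, both $x_m$ and $x_{m+1}$ are components of $z_{n+j}$. Solving (2.2) for its last term gives

$$\|x_{m-r+1}\|\le C\left(\|z_{n+j}\|/h_m+\|x_m\|+\dots+\|x_{m-r+2}\|\right).$$

Apply this for $m=n+j-1,\dots,n$ in turn, using $h_m\ge\omega^{-r}h_n$. ∎

Suppose that on an interval $a\le n<a+\ell$ we have either $\bar h_n\ge c'\omega^{-(n-a)}$ throughout, or $\bar h_n\ge c'\omega^{-(a+\ell-n)}$ throughout. Apply the lemma to consecutive groups of $r-1$ steps, the last group being possibly shorter. The exponents of $\omega^{-1}$ add up to at most $\ell^2/(2(r-1))+O(\ell)$. Hence

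$$\|z_{a+\ell}\|\ge C^{-\ell}e^{-\mu\ell^2/2}\|z_a\|, \tag{3.1}$$

with $C$ depending only on $r,\omega,c'$. Taking $a=0$ and $c'=\bar h_0$ gives the following theorem. It covers steps chosen adaptively by any rule.

THEOREM 3.1. *Under the hypotheses of Lemma* 3.1,

$$\|z_n\|\ge\exp\left(-\mu n^2/2-O(n)\right)\|z_0\|.$$

*In particular, bounded step ratios cannot give R-order greater than one.*

When the same steps must serve for all starting values, the constant can be improved.

THEOREM 3.2. *For all $\omega>1$ and $H>0$,*

$$\kappa_L(\omega,H)\ge\exp\left(-\mu L^2/8-O(L)\right).$$

PROOF. Choose $\theta>0$ so that $h_n\le\theta$ implies $h_n\sum_j2^j|\beta_{nj}|\le\frac12$. If $h_n\le\theta$ for $a\le n<b$, induction shows that the linear solution with $z_a=\mathbf 1$ satisfies $x_{n+1}\ge x_n/2>0$ on that interval. Therefore

$$\|M(b,a)\|\ge2^{-(b-a)}. \tag{3.2}$$

Call $n\in[0,L)$ *large* if $h_n>\theta$. If there is no large index, (3.2) proves the theorem. Otherwise the remaining indices form maximal runs, each adjacent to a large index. By (3.1) and linearity, the product over a run of length $\ell$ has an inverse of norm at most $C^\ell e^{\mu\ell^2/2}$. At a large index, $\|A_n^{-1}\|\le C$.

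Let $[a,b)$ be a longest run, of length $\ell_*$, taking an empty interval if there are no runs. The lengths $\ell_i$ of the other runs satisfy

$$\sum\ell_i^2\le\ell_*(L-\ell_*)\le L^2/4.$$

Since $M(b,a)=M(L,b)^{-1}M(L,0)M(a,0)^{-1}$, (3.2) gives

$$2^{-L}\le C^Le^{\mu L^2/8}\|M(L,0)\|.\qquad∎$$

## 4. Superlinear convergence with bounded step ratios

### 4.1. Pulses

Small steps damp the parasitic modes very strongly but hardly affect the principal mode. We remove the principal mode by an excursion to larger steps.

DEFINITION 4.1. A *pulse* is a sequence of positive steps $k_n$, $-\infty<n<\infty$, such that $k_{n+1}=\omega k_n$ for all sufficiently negative $n$ and $k_{n+1}=k_n/\omega$ for all sufficiently large $n$. It is *admissible* if it satisfies (1.2).

For a pulse, $\sum\|A_n-A(0)\|<\infty$. By (2.5) the products $M(b,a)$ are uniformly bounded, and the limits

$$v_n=\lim_{a\to-\infty}M(n,a)\mathbf 1,\qquad\psi_n=\lim_{b\to\infty}e_1^TM(b,n)$$

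exist. They satisfy $v_{n+1}=A_nv_n$ and $\psi_n=\psi_{n+1}A_n$. Also $v_n\to\mathbf 1$ as $n\to-\infty$ and $\psi_n\to e_1^T$ as $n\to\infty$. As the $A_n$ are nonsingular, none of these vectors is zero. The number

$$T=\psi_nv_n$$

is independent of $n$. It is the limit at $+\infty$ of the linear solution $z_n=v_n$, whose components tend to 1 at $-\infty$.

If the indices at which the two tails begin are fixed, then $v_n$ and $\psi_n$ are real analytic functions of the finitely many free positive steps. Indeed, all but finitely many factors have the form $A(0)+s\omega^{-|n|}B_\pm$, with $s$ a free step and $B_\pm$ fixed matrices. The limits are thus locally uniform for complex $s$. The remaining factors are rational, without poles at positive steps.

LEMMA 4.1. *If $\omega>1$ and $H>h_c$, there is an admissible pulse with $T=0$.*

PROOF. Consider the pulses

$$\dots,\frac{s_0}{\omega^2},\frac{s_0}{\omega},s_0,s_1,\dots,s_r,\underbrace{h,\dots,h}_{r-1+m},\delta,\frac\delta\omega,\frac\delta{\omega^2},\dots \tag{4.1}$$

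Let $v$ be the vector $v_n$ reached after the first $r-1$ steps of length $h$. Let $\psi$ be $\psi_n$ at the index of the step $\delta$. Neither depends on $m$, and $T=\psi A(h)^mv$. If $Q(h)$ is the spectral projector belonging to $\zeta(h)$, then

$$g(s_0,\dots,s_r,h,\delta)=\psi\,Q(h)\,v$$

is analytic on $(0,\infty)^{r+3}$. We first show that $g$ is not identically zero. For this purpose the pulse need not be admissible.

Take $s_0=1$ and follow the linear solution $z_n=v_n$. The polynomial $P_n$ is nonzero; let $\sigma$ be the sign of its leading coefficient. If the next step is long enough, both $x_{n+1}$ and $P_n(t_{n+1})$ have sign $\sigma$. The correction in (2.4) then has degree $r-1$ and leading coefficient of sign $-\sigma$. When $P_n$ itself has degree $r-1$, that coefficient tends to infinity in modulus with the step. In either case a sufficiently long step gives $P_{n+1}$ a leading coefficient of sign $-\sigma$. Choosing $s_1,\dots,s_r$ successively in this way, we obtain $r$ consecutive iterates of strictly alternating sign.

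Now take $h=1$. For a step of length 1, the numbers $y_n=(-1)^nx_n$ satisfy

$$y_{n+1}=(\beta_{n0}-1)y_n+\sum_{j\ge1}|\beta_{nj}|\,y_{n-j}.$$

All these coefficients are positive by (2.3), so the components of $v$ also alternate strictly. With $\Delta=\operatorname{diag}(1,-1,1,\dots)$, the matrix $-\Delta A(1)\Delta$ is nonnegative and irreducible. Its Perron root must be $-\zeta(1)$, and its left Perron vector is positive. Hence $Q(1)v\ne0$. This is an eigenvector of a nonsingular companion matrix, so $e_1^TQ(1)v\ne0$.

Finally let $\delta\to0$. For nonincreasing steps, $t_n\le t\le t_{n+1}$ and $i\ne j$, we have

$$\frac{t-t_{n-i}}{|t_{n-j}-t_{n-i}|}\le i+1,$$

and hence $|\beta_{nj}|\le r!$. From the step $\delta$ onwards, therefore, $\sum\|A_n-A(0)\|=O(\delta)$. Thus $\psi\to e_1^T$, and $g\ne0$ for small $\delta$.

By analyticity, $g\ne0$ at some point of the open set

$$h_c<h<\min(H,h'),\qquad h/\omega<s_0,\dots,s_r,\delta<h.$$

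At that point (4.1) is admissible for every $m$, and Lemma 2.2(b) gives

$$T=g\,\zeta(h)^m+o(|\zeta(h)|^m).$$

Since $\zeta(h)<0$, we can fix $m$ with $T<0$. Now multiply every step by $\theta\in(0,1]$. The pulse remains admissible, $T$ is continuous in $\theta$, and $T\to1$ as $\theta\to0$. So $T=0$ for some $\theta$. ∎

LEMMA 4.2. *For a fixed pulse with $T=0$, and $\ell'\ge\ell\ge1$,*

$$\|M(\ell',-\ell)\|\le\exp\left(-\mu\ell^2/2+O(\ell)\right).$$

PROOF. By (2.5), $M(n+r-1,n)=\mathbf 1e_1^T+O(\omega^{-|n|})$. Its second exterior power, whose entries are its $2\times2$ minors, is therefore $O(\omega^{-|n|})$. Put $U=M(0,-\ell)$ and $V=M(\ell,0)$. Multiplying over groups of $r-1$ steps gives

$$\|\Lambda^2U\|,\ \|\Lambda^2V\|\le\eta,\qquad\eta=C^\ell e^{-\mu\ell^2/2}.$$

For a unit vector $z$,

$$Uz\wedge v_0=(\Lambda^2U)(z\wedge v_{-\ell})=O(\eta).$$

Since $v_0$ is fixed and nonzero, $Uz$ is within $O(\eta)$ of its orthogonal projection on $v_0$. Hence $U=v_0a^T+O(\eta)$, with $a$ bounded independently of $\ell$. The same argument for $V^T$, using $\psi_\ell V=\psi_0$, gives $V=b\psi_0+O(\eta)$ with $b$ bounded. As $\psi_0v_0=0$, we obtain $VU=O(\eta)$. The remaining factor $M(\ell',\ell)$ is bounded. ∎

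### 4.2. Rates of convergence

Lemma 4.2 with $\ell=\lfloor L/2\rfloor$ and $\ell'=L-\ell$, together with Theorem 3.2, determines the best factor.

THEOREM 4.1. *If $\omega>1$ and $H>h_c$, then*

$$\log\kappa_L(\omega,H)=-\frac{\log\omega}{8(r-1)}\,L^2+O(L).$$

For nonlinear $f$, one pulse leaves an error quadratic in the initial error. We therefore repeat the pulse with increasingly long tails.

THEOREM 4.2. *Let $\omega>1$ and $H>h_c$. There is a sequence in $\mathscr S(\omega,H)$, depending only on $r,\omega,H$, with the following property. For every $f$ whose Jacobian is nonsingular and Lipschitz continuous near a zero $x^*$, and all starting values sufficiently near $x^*$,*

$$\|x_n-x^*\|=O\bigl(\exp(-\mu n^2/136)\bigr).$$

*The statement is false if $1/136$ is replaced by a number greater than $1/8$.*

PROOF. The last assertion follows from Theorem 3.2 with $f(x)=x$.

Take the pulse $(k_n)$ of Lemma 4.1. Since its tails are geometric, there is an integer $\nu$ such that $k_{-\ell}/k_{\ell+\nu-1}\in[1/\omega,\omega]$ for all large $\ell$. Put $\lambda=4/3$ and $\ell_j=\lceil\lambda^j\rceil$. For $j=j_0,j_0+1,\dots$ use in turn the blocks

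$$k_{-\ell_j},\ k_{-\ell_j+1},\ \dots,\ k_{\ell_{j+1}+\nu-1}.$$

The steps between the starting values are taken from the tail preceding the first block. For large $j_0$ the resulting sequence satisfies (1.2).

Block $j$ has length $L_j=\frac73\lambda^j+O(1)$. Apart from the first $r-1$, which are bounded, its matrices are those of the pulse. By Lemma 4.2 their product has norm at most $\exp(-\mu\lambda^{2j}/2+O(\lambda^j))$.

Fix $0<a<9\mu/14$, and let block $j$ start at index $n_j$. We claim that, for $j_0$ large and $z_0$ small,

$$\|z_{n_j}\|\le\exp(-a\lambda^{2j}). \tag{4.2}$$

If (4.2) holds for $j$, Lemma 2.1 applies, and gives

$$\|z_{n_{j+1}}\|\le\left(e^{-\mu\lambda^{2j}/2+O(\lambda^j)}+e^{-a\lambda^{2j}+O(\lambda^j)}\right)e^{-a\lambda^{2j}}.$$

Both $\mu/2$ and $a$ exceed $a(\lambda^2-1)=7a/9$, so (4.2) follows for $j+1$.

For $n_j\le n\le n_{j+1}$, Lemma 2.1 now gives $\|z_n\|\le\exp(-a\lambda^{2j}+O(\lambda^j))$, while $n\le\frac{28}3\lambda^j+O(j)$. Thus

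$$\|z_n\|\le\exp\left(-\left(9a/784-o(1)\right)n^2\right).$$

Since $81/(14\cdot784)>1/136$, it remains only to take $a$ close to $9\mu/14$. ∎

If $H<h'$, every step used lies in the interval of absolute stability.

### 4.3. Slowly varying steps

We next show that the restriction on $H$ cannot be removed.

THEOREM 4.3. (a) *If $H<h_c$, there are $\omega>1$ and $c>0$ such that $\kappa_L(\omega,H)\ge cR_c^{-L}$ for all $L$. Consequently, if $h_{n+1}/h_n\to1$ and $\limsup h_n<h_c$, then for $f(x)=x$ the starting vectors giving superlinear convergence form a proper subspace.*

(b) *There is a sequence with $h_{n+1}/h_n\to1$ and $\limsup h_n=h_c$ which gives superlinear convergence for every $f$ as in Theorem* 4.2 *and all starting values sufficiently near $x^*$.*

PROOF. (a) Let $\Pi(h)$ be the spectral projector belonging to $\xi(h)$. It is continuous on $[0,H]$, and $\min_{[0,H]}\xi>1/R_c$. By Lemma 2.2(a) and Cauchy's formula on the circle of radius $1/R_c$, $\xi(h)^{-k}A(h)^k\to\Pi(h)$ uniformly.

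Put $b=\max\|\Pi(h)\|\ge1$ and $\eta=1/(20b)$. First choose $k$ large, and then $\omega$ near 1, so that throughout $\mathscr S(\omega,H)$

$$\tfrac34\xi(h_n)^k\ge R_c^{-k},\qquad\|\xi(h_n)^{-k}M(n+k,n)-\Pi(h_n)\|\le2\eta,\qquad\|\Pi(h_{n+k})-\Pi(h_n)\|\le\eta.$$

Suppose $\|\Pi(h_n)z\|=1$ and $\|z\|\le2$, and put $z'=\xi(h_n)^{-k}M(n+k,n)z$. Then

$$\|z'\|\le1+4\eta\le\tfrac65,\qquad\|\Pi(h_{n+k})z'\|\ge1-\eta-4b\eta\ge\tfrac34.$$

Thus $k$ steps preserve the inequality $\|z_n\|\le2\|\Pi(h_n)z_n\|$, and multiply $\|\Pi(h_n)z_n\|$ by at least $R_c^{-k}$. Starting in the range of $\Pi(h_0)$ gives $\|M(jk,0)\|\ge R_c^{-jk}/b$. The bound for all $L$ follows by extending to the next multiple of $k$, since the $A_n$ are bounded.

For the second assertion, apply this bound to a tail of the sequence and recall that the earlier matrices are nonsingular.

(b) Let $G$ be the constant of Lemma 2.1 for $\mathscr S(2,h_c+1)$. For $i\ge1$ take a pulse with $T=0$ which is admissible for $\omega=1+1/i$ and $H=h_c+1/i$. Extend its section $k_{-\ell},\dots,k_{\ell-1}$ by $O(\ell)$ steps, obeying the same restrictions, to a string $\Gamma_i$ which begins and ends with $h_c$. Let $L_i$ be its length.

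By Lemma 4.2 we can fix $\ell$ so large that the matrix product over $\Gamma_i$ has norm at most $\frac12e^{-iL_i}$, wherever $\Gamma_i$ occurs in a sequence of $\mathscr S(2,h_c+1)$. By Lemma 2.1, a passage through $\Gamma_i$ then multiplies $\|z\|$ by at most $e^{-iL_i}$, provided that

$$\|z\|\le\theta_i:=\tfrac12G^{-L_i}e^{-iL_i}.$$

For $i=1,2,\dots$ repeat $\Gamma_i$ a total of $m_i$ times. Choose $m_i$ so that $e^{-im_iL_i}\le\theta_{i+1}$, and so that $m_iL_i$ exceeds $L_{i+1}$ plus the number of all earlier steps. Let $\|z_0\|\le\theta_1$. If $n$ belongs to stage $i+1$ and follows $j$ complete passages in that stage, then $L_{i+1}\le n\le2m_iL_i+jL_{i+1}$. Hence

$$\|z_n\|\le G^{L_{i+1}}e^{-i(m_iL_i+jL_{i+1})}\le(Ge^{-i/2})^n,$$

and $\|z_n\|^{1/n}\to0$. The step ratios tend to 1 and $\limsup h_n\le h_c$. Equality follows from (a). ∎

## 5. Unrestricted steps

In this section $m$ denotes the least odd integer with $m\ge r$.

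### 5.1. Constant step methods

By [1, Theorem 4.2], an explicit linear multistep method which converges superlinearly with the constant step $h$ reduces at that step to

$$x_n=\sum_{j=1}^ka_jN(x_{n-j}), \tag{5.1}$$

where we may suppose $a_k\ne0$. The next result shows that the bound $2^{1/k}$ of [1, Theorem 4.4] cannot be raised, and provides our standard of comparison.

THEOREM 5.1. *If such a method has order at least $r$, then $k\ge m$. For $f(x)=x/(1-x)$ its R-order is at most $2^{1/k}\le2^{1/m}$.*

PROOF. The order conditions say that $y(0)=\sum_ja_j\bigl(y(-j)+y'(-j)/h\bigr)$ for polynomials $y$ of degree at most $r$. With $\chi(s)=y(-s)+y'(-s)/h$, they become

$$\sum_ja_j\chi(j)=h\int_0^\infty e^{-hs}\chi(s)\,ds\qquad(\deg\chi\le r).$$

Put $I_l=\int_0^\infty e^{-hs}\prod_{j=1}^l(1-s/j)\,ds$. If $k\le m-1$, then $I_{m-1}=0$. However, for small $w$ the binomial series gives

$$\sum_lI_lw^l=\frac1{(1-w)(h-\log(1-w))}.$$

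This function has a pole at $1-e^h$ with residue 1, and a cut along $[1,\infty)$. Deforming the contour in Cauchy's formula gives

$$I_l=\frac{(-1)^l}{(e^h-1)^{l+1}}+\int_1^\infty\frac{dt}{t^{l+1}(t-1)\left((h-\log(t-1))^2+\pi^2\right)}.$$

This is positive for the even number $l=m-1$. So $k\ge m$.

For the given $f$, $N(x)=x^2$. Put $\lambda=2^{1/k}$ and $b=\bigl|\log|a_k|\bigr|+\log2$. Start with $x_n=\exp(-K\lambda^n)$ for $0\le n<k$, where $K$ is large. We claim that $y_n=-\log|x_n|$ satisfies

$$|y_n-K\lambda^n|\le b(\lambda^n-1).$$

If this holds before index $n\ge k$, then $y_{n-j}-y_{n-k}\ge K(\lambda-1)-b(\lambda+1)$ for $1\le j<k$. For large $K$, the terms of (5.1) with $j<k$ therefore total at most half the last term in modulus. Hence $|y_n-2y_{n-k}|\le b$, which proves the claim at $n$. This sequence converges to 0 with R-order exactly $\lambda$. ∎

### 5.2. Adams methods

THEOREM 5.2. *There is a sequence of positive steps, depending only on $r$ and with unbounded ratios, for which* (2.2) *converges locally with R-order at least $2^{1/m}$ at every zero of a $C^{r+1}$ function where $J$ is nonsingular. For $r=3$ there is such a sequence with R-order at least $3^{1/4}>2^{1/3}$.*

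By a further scaling we may assume that the derivatives of $N$ of orders $2,\dots,r$ are bounded by 1 on the unit ball. The constants below are then independent of $f$. Estimates for polynomials refer to their coefficients. We first show that $r-1$ very short steps turn (2.2) into a Taylor series method.

LEMMA 5.1. *Fix $0<a<b$. Suppose $t_0=0$, the nodes $t_{-1},\dots,t_{1-r}$ lie in $[-b,-a]$, $\|x_0\|\le\frac12$, and the coefficients of $P_0$ have norm at most* 1. *Let $y$ solve* (1.1) *with $y(0)=x_0$, and let $Y$ be its Taylor polynomial of degree $r$. Choose $t_{r-1}=\delta$ and $t_k=t_{k+1}^{\,r}$ for $1\le k\le r-2$. Then, uniformly as $\delta\to0$,*

$$x_k=x_0+O(\delta)\quad(1\le k<r),\qquad P_{r-1}=Y'+O(\delta).$$

PROOF. We show by induction that $P_k=O(1)$, that $x_k=y(t_k)+O(t_k)$, and that the coefficients of $P_k-Y'$ of degree at most $k$ are $O(t_k)$. This is true for $k=0$.

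Assume it for some $k\le r-2$, and put $\tau=t_{k+1}$, so that $t_k\le\tau^r\le\tau^{k+2}$. Let $\alpha$ be the coefficient of $t^{k+1}$ in $P_k-Y'$. On $[0,\tau]$,

$$P_k(t)-y'(t)=\alpha t^{k+1}+O(\tau^{k+2}).$$

It follows that $x_{k+1}=y(\tau)+O(\tau^{k+2})$ and

$$q(x_{k+1})-P_k(\tau)=-\alpha\tau^{k+1}+O(\tau^{k+2}).$$

Let $W(t)=\prod_{i=k-r+2}^{-1}(t-t_i)$, an empty product being 1. Since $t_i/\tau\le\tau$ for $0\le i\le k$, (2.4) gives

$$P_{k+1}(t)=P_k(t)-\alpha t^{k+1}W(t)/W(0)+O(\tau).$$

This establishes all three assertions for $k+1$. ∎

PROOF OF THEOREM 5.2. A *cycle* consists of the short steps of the lemma, a step to $t_r=s$, and possibly a further step to $t_{r+1}=t$. Here $0<s<t$ are constants to be chosen. Suppose $\|x_0\|\le\varepsilon$ and $\delta\le\varepsilon$, with $\varepsilon$ small. The lemma and (2.4) give $x_r=Y(s)+O(\delta)$ and

$$x_{r+1}=Y(t)+\bigl(q(Y(s))-Y'(s)\bigr)\frac{t^r-s^r}{rs^{r-1}}+O(\delta). \tag{5.2}$$

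Let $E(t)=\sum_{j=0}^r(-t)^j/j!$. Differentiating (1.1) shows that $Y=Ex_0+O(\varepsilon^2)$.

*Odd $r$.* Take $s$ to be a positive zero of $E$, and end the cycle there. Then $x_r=O(\varepsilon^2+\delta)$.

*Even $r$.* Take $s=r$. Since $E(s)+E'(s)=s^r/r!$, the coefficient of $x_0$ in (5.2) is $E(t)-(t^r-r^r)/r!$. At $t=r$ it equals $E(r)>0$, and it tends to $-\infty$ as $t\to\infty$. Taking $t>r$ to be a zero gives $x_{r+1}=O(\varepsilon^2+\delta)$.

*A cycle of four steps for $r=3$.* Put $N_2=\frac12N''(0)(x_0,x_0)$. Differentiating (1.1) now gives

$$Y(t)=E(t)x_0+(E(t)-E(2t))N_2+O(\varepsilon^3),$$

and therefore

$$q(Y(s))-Y'(s)=\frac{s^3}6\bigl(x_0+(1-c(s))N_2\bigr)+O(\varepsilon^3),\qquad c(s)=16-\frac{7s}2+s^2-\frac{s^3}6.$$

By (5.2), $x_4=O(\varepsilon^3+\delta)$ provided that

$$F_1:=E(t)+\frac{s(t^3-s^3)}{18}=0,\qquad F_2:=c(s)E(t)-E(2t)=0. \tag{5.3}$$

The function $E$ is strictly decreasing. For $0\le s\le\frac32$ we have $\partial_tF_1\le-(1-t/2)^2$, and at $t=s$ we have $F_1=E(s)\ge\frac1{16}$. So $F_1=0$ defines a continuous function $t(s)>s$.

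At $s=0$, $E(t)=0$, and so $F_2=-E(2t)>0$. At $s=\frac32$ the first equation is $(t-2)^3=\frac58$, so that $2.85<t<2.86$. Here

$$F_2<\tfrac{199}{16}E(2.85)-E(5.72)<0,$$

because $E(2.85)<-1.64$ and $E(5.72)>-19.6$. Thus (5.3) has a solution with $0<s<\frac32$ and $t>s$.

*Repetition of the cycle.* Let $\nu=2$ in the first two cases and $\nu=3$ in the last, and take $\delta=\varepsilon^\nu$. All iterates in the cycle are $O(\varepsilon)$, and the last has norm at most $C\varepsilon^\nu$, where $C\ge1$ depends only on $r$. By (2.4), the final interpolation polynomial is $O(\varepsilon)$. After shifting the time origin to the last node, the preceding $r-1$ nodes lie in a fixed interval $[-b,-a]$. The hypotheses of Lemma 5.1 are therefore restored.

Choose starting nodes in that interval, fix a small $\varepsilon_0$, and put $\varepsilon_{j+1}=C\varepsilon_j^\nu$. Use $\delta=\varepsilon_j^\nu$ in cycle $j$. These steps do not depend on $f$. For all sufficiently small starting values, the errors in cycle $j$ are $O(\varepsilon_j)=O(\theta^{\nu^j})$ with $\theta<1$. A cycle has $m$ steps when $\nu=2$ and four steps when $\nu=3$, which gives the stated R-orders. ∎

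In particular, the third-order Adams method used in [1] can by itself achieve a higher R-order than is guaranteed by the third-order formulae which replace it there.

## 6. Conclusion

An Adams–Bashforth method applied to (1.1) needs no change of formula to converge superlinearly. With bounded step ratios, and steps allowed past the limit of relative stability, the best rate has the form $\exp(-cn^2)$. We have found the exact constant for the linearized problem over a prescribed number of steps. For one infinite sequence serving all nonlinear problems, we have only placed it between $\mu/136$ and $\mu/8$. The best R-order with unrestricted steps is also left open.

The constructions use exactly tuned and eventually very short steps, and we have not studied their sensitivity to rounding errors. They show what step length control can achieve, and are not proposed as a substitute for a final Newton iteration.

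## References

[1] J. P. Abbott and R. P. Brent, 'Fast local convergence with single and multistep methods for nonlinear equations', *J. Austral. Math. Soc. Ser. B* 19 (1975), 173–199; erratum, 20 (1977), 254.

[2] J. Bochi and M. Viana, 'The Lyapunov exponents of generic volume-preserving and symplectic maps', *Ann. of Math.* 161 (2005), 1423–1485.

[3] C. W. Gear and K. W. Tu, 'The effect of variable mesh size on the stability of multistep methods', *SIAM J. Numer. Anal.* 11 (1974), 1025–1043.

[4] M. Grau-Sánchez, M. Noguera and J. L. Díaz-Barrero, 'Adams-like techniques for zero-finder methods', *Appl. Math. Comput.* 211 (2009), 130–136.

[5] E. Hairer, S. P. Nørsett and G. Wanner, *Solving ordinary differential equations I*, (Springer, Berlin, 2nd ed., 1993).

[6] J. D. Lambert, *Computational methods in ordinary differential equations*, (Wiley, London, 1973).

[7] B. S. van Lith, J. H. M. ten Thije Boonkkamp and W. L. IJzerman, 'Full linear multistep methods as root-finders', arXiv:1702.03174 (2017).

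[8] R. Nozawa, S. Sato and T. Matsuo, 'A novel interpretation of Nesterov's acceleration via variable step-size linear multistep methods', arXiv:2404.10238 (2024).

[9] J. M. Ortega and W. C. Rheinboldt, *Iterative solution of nonlinear equations in several variables*, (Academic Press, New York, 1970).

[10] R. D. Skeel, 'Variable step size destabilizes the Störmer/leapfrog/Verlet method', *BIT* 33 (1993), 172–175.

[11] D. Young, 'On Richardson's method for solving linear systems with positive definite matrices', *J. Math. and Phys.* 32 (1953), 243–255.
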